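\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\integers}{\mathbb{Z}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dint}{\mathrm{d}}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\avg}[1]{\left\langle #1 \right\rangle}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\begin{document}
\title{Entropy Rate Bounds for Integer-Valued Stationary Processes via the Hartley Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short, self-contained proof of Tamir's upper bound on the entropy rate of an integer-valued stationary process of finite variance in terms of its power spectral density (PSD). The proof uses no determinants, no eigenvalues, and no form of Szeg\H{o}'s theorem. A block of the process is expanded in a frequency-shifted Hartley basis, its entropy is bounded by the variances of the coefficients, and the result is averaged over the shift. This yields one inequality that holds at every block length. For absolutely summable covariances, which is Tamir's setting, the PSD bound is the limit of this inequality. His two bounds in terms of finitely many covariances follow from it by Jensen's inequality. A further approximation step removes the summability assumption.

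\medskip
\noindent\textbf{Index Terms:} Entropy rate, Hartley transform, power spectral density.
\end{abstract}

\section{Introduction}

The entropy rate of a stationary source measures how far the source can be compressed without loss. It depends on the distributions of arbitrarily long blocks, and it can seldom be computed. Covariances are much more accessible, so it is natural to ask what they reveal about it.

Tamir \cite{Tamir} answered this question for integer-valued processes. His main theorem says that the entropy rate is at most the differential entropy rate of a Gaussian process whose power spectral density (PSD) exceeds that of the source by $1/12$. He adds uniform noise to a block, bounds the resulting differential entropy by the logarithm of a Toeplitz determinant, and invokes Szeg\H{o}'s limit theorem. He also gives two bounds that use finitely many covariances, which he proves separately by means of the multivariate $t$-distribution.

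Our first contribution is a proof of the main theorem in which the Toeplitz determinant never appears. It rests on the inequality $\log x\le x-1$, one trigonometric identity, and a geometric sum. The complete argument consists of Lemma~\ref{Lemma_Basis} and Appendix~A. Our second contribution is to obtain the other two bounds from the same finite-length inequality, in a few lines each. We also prove the PSD bound without the absolute summability of the covariances under which \cite{Tamir} defines the PSD.

The ingredients have a long history. Adding uniform noise, which produces the constant $1/12$, is the device behind the scalar inequality of Djackov, Massey, and Willems; see \cite[Problem 8.7]{Cover} and \cite{Rioul,Tamir}. Its application to blocks of a process is taken from \cite{Tamir}, and Magland \cite{Magland} recently combined a similar device with the Kolmogorov--Szeg\H{o} formula to approximate the entropy rate of quantized Gaussian processes. The closest precedent for our method is in transform coding, where Pearl \cite{Pearl} replaced the eigenbasis of the covariance matrix by the Fourier basis. The variances of the Fourier coefficients are Fej\'er means of the PSD; see also \cite{ZhuWakin}. The counterpart of our finite-length inequality for determinants follows from that calculation and Hadamard's inequality. It is also an instance of the Berezin--Lieb inequality \cite{Berezin,Lieb}, and we claim no novelty for it. The discrete Hartley basis is due to Bracewell \cite{Bracewell}. Versions with half-integer shifts are standard \cite{Puschel}, and the basis was applied to Toeplitz matrices in \cite{BiniFavati}. What we add is the use of a centered Hartley basis with a free frequency shift, which leads from the probability mass function directly to the spectral integral.

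Section~\ref{SEC2} fixes the notation. Section~\ref{SEC3} proves the one entropy inequality that we need and compares our route with the known ones. Section~\ref{SEC4} states the bounds, and Section~\ref{SEC5} works out an example. The proofs of the bounds are given in the appendixes.

\section{Notation Conventions} \label{SEC2}

Capital letters stand for random variables, boldface letters for column vectors, and logarithms are natural. The mean of a $2\pi$-periodic function $g$ is written as
\begin{align}
\avg{g}=\frac{1}{2\pi}\int_0^{2\pi}g(\lambda)\,\dint\lambda .
\end{align}
A stationary process $\{Y_n\}_{n\ge1}$ of finite variance has the covariance function $R_Y(k)=\operatorname{Cov}(Y_1,Y_{1+|k|})$, $k\in\integers$. If $\sum_k|R_Y(k)|<\infty$, then its PSD is, as in \cite[Eq.~(4)]{Tamir},
\begin{align} \label{Def_PSD}
\Phi_Y(\lambda)=\sum_{k\in\integers}R_Y(k)e^{ik\lambda}=\sum_{k\in\integers}R_Y(k)\cos(k\lambda).
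\end{align}
With or without summability, we define
\begin{align} \label{Def_fn}
f_n(\lambda)=\frac1{12}+\sum_{|k|<n}\Big(1-\frac{|k|}{n}\Big)R_Y(k)\cos(k\lambda).
\end{align}

\section{Preliminaries, Motivation, and Objectives} \label{SEC3}

\subsection{Preliminaries}

\begin{definition}
A discrete random vector $\bY$ with probability mass function $P$ has entropy $H(\bY)=\Exp[-\log P(\bY)]$. A stationary discrete process has entropy rate $\bar H(Y)=\lim_{n\to\infty}\frac1nH(Y_1,\ldots,Y_n)$.
\end{definition}

The limit exists by subadditivity. The next lemma is the usual uniform-noise argument, carried out in an arbitrary orthonormal basis.

\begin{lemma} \label{Lemma_Basis}
Let $\bY$ be a random vector in $\integers^n$ with finite second moments, and let $\bc_1,\ldots,\bc_n$ be an orthonormal basis of $\reals^n$. Then
\begin{align} \label{Basis_Bound}
H(\bY)\le\frac12\sum_{j=1}^n\log(2\pi e\,v_j),\qquad\text{where } v_j=\Var[\bc_j\tp\bY]+\frac1{12}.
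\end{align}
\end{lemma}

\begin{proof}
Let $\bU$ be independent of $\bY$ and uniform on the cube $\mathcal B=[-\frac12,\frac12)^n$. By orthonormality,
\begin{align}
q(\bx)=\prod_{j=1}^n\frac{1}{\sqrt{2\pi v_j}}\exp\bigg\{-\frac{(\bc_j\tp(\bx-\Exp\bY))^2}{2v_j}\bigg\}
\end{align}
is a probability density on $\reals^n$. Since $\bc_j\tp(\bY+\bU-\Exp\bY)$ has mean $0$ and variance $v_j$, the bound in \eqref{Basis_Bound} equals $\Exp[-\log q(\bY+\bU)]$. By $\log x\le x-1$,
\begin{align}
-\log P(\bY)\le-\log q(\bY+\bU)+\frac{q(\bY+\bU)}{P(\bY)}-1 .
\end{align}
Take expectations. The ratio has mean $\sum_{\by:P(\by)>0}\int_{\by+\mathcal B}q(\bx)\,\dint\bx$, which is at most $1$ because the cubes $\by+\mathcal B$ are disjoint.
\end{proof}

The disjointness of the cubes is our only use of integrality. Hence all the results below remain true for any real alphabet whose points are at distance at least $1$ from each other. The same disjointness is used tacitly in \cite[Lemma~1]{Tamir}, and the later version \cite{Tamir2} speaks explicitly of integer values. Some such assumption is necessary. Independent fair choices from $\{0,\epsilon\}$ have entropy rate $\log2$, whereas the PSD bound \eqref{PSD_Bound} below tends to $\frac12\log\frac{2\pi e}{12}<\log 2$ as $\epsilon\to0$.

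\subsection{Motivation and Objectives}

Choosing the eigenvectors of the covariance matrix in Lemma~\ref{Lemma_Basis} gives the determinant bound of \cite{Tamir}. The eigenvalues are not explicit, so the remaining work falls to Szeg\H{o}'s theorem. Quoting the Kolmogorov--Szeg\H{o} formula for the Gaussian entropy rate or for the prediction error shortens the text, but it leaves the same work to a reference.

That work can be done in several ways. The classical way identifies a ratio of determinants with a prediction error, constructs an analytic spectral factor, and approximates it by polynomials \cite[Sec.~4]{Simon1}. Gray's way compares Toeplitz and circulant matrices in norm and passes from moments of the eigenvalues to their logarithms \cite{Gray}. The recent elementary approach of \cite{Klich}, which aims at finer asymptotics, uses trace-norm estimates and restricts the Fourier coefficients of the logarithm of the PSD.

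An upper bound, however, may use any basis. Our objective is to find one in which the variances are explicit. The Fourier basis is the obvious candidate, but it is complex, so one must either return to determinants or separate real and imaginary parts and pair opposite frequencies. One is then left with a Riemann sum. The Hartley basis, with time measured from the middle of the block, avoids these steps. It is real, its variances are exactly $f_n-\frac1{12}$, and it stays orthonormal when all its frequencies are shifted by the same amount. Averaging over the shift turns the sum in \eqref{Basis_Bound} into an integral with no error.

\section{Main Results} \label{SEC4}

\subsection{Bounds via the Hartley Basis}

Appendix~A proves the following finite-length inequality and then takes its limit, which is \cite[Theorem~1]{Tamir}.

\begin{proposition} \label{Prop_Block}
Let $\{Y_n\}_{n\ge1}$ be an integer-valued stationary process of finite variance. For every $n\ge1$ we have $f_n\ge\frac1{12}$ and
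\begin{align} \label{Block_Bound}
\frac1nH(Y_1,\ldots,Y_n)\le\frac12\log(2\pi e)+\frac12\avg{\log f_n}.
\end{align}
\end{proposition}

\begin{theorem}[Tamir] \label{Theorem_PSD}
Let $\{Y_n\}_{n\ge1}$ be an integer-valued stationary process with absolutely summable covariances and PSD $\Phi_Y$. Then
\begin{align} \label{PSD_Bound}
\bar H(Y)\le\frac12\log(2\pi e)+\frac1{4\pi}\int_0^{2\pi}\log\Big(\Phi_Y(\lambda)+\frac1{12}\Big)\dint\lambda .
\end{align}
\end{theorem}

\subsection{Bounds via Jensen's Inequality}

Averaging $f_n$ against a cosine polynomial of degree $k$ removes all covariances beyond lag $k$. For $\bbeta\in\reals^k$, put
\begin{align}
\Psi_{\bbeta}(\lambda)=1+\sum_{m=1}^k\beta_m\cos(m\lambda),\qquad
\Sigma(\bbeta)=R_Y(0)+\frac1{12}+\sum_{m=1}^k\beta_mR_Y(m).
\end{align}
The next two theorems are deduced from Proposition~\ref{Prop_Block} in Appendixes~B and~C.

\begin{theorem} \label{Theorem_K}
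Let $\{Y_n\}_{n\ge1}$ be an integer-valued stationary process of finite variance. If $\Psi_{\bbeta}$ is everywhere positive, then $\Sigma(\bbeta)\ge\frac1{12}$ and
\begin{align} \label{K_Bound}
\bar H(Y)\le\frac12\log\big(2\pi e\,\Sigma(\bbeta)\big)-\frac1{4\pi}\int_0^{2\pi}\log\Psi_{\bbeta}(\lambda)\,\dint\lambda .
\end{align}
\end{theorem}

The positivity condition holds whenever $\sum_m|\beta_m|<1$. Taking the infimum over that region gives \cite[Theorem~2]{Tamir}. For $k=1$ the integral is elementary, and we obtain \cite[Theorem~3]{Tamir}.

\begin{theorem}[Tamir] \label{Theorem_One}
Every integer-valued stationary process of finite variance satisfies
\begin{align} \label{One_Bound}
\bar H(Y)\le\inf_{s\in(-1,1)}\frac12\log\bigg(4\pi e\,\frac{R_Y(0)+\frac1{12}+sR_Y(1)}{1+\sqrt{1-s^2}}\bigg).
\end{align}
\end{theorem}

The same use of Jensen's inequality covers processes for which the series \eqref{Def_PSD} does not converge absolutely. By Herglotz's theorem, every stationary process of finite variance has a spectral measure. This is the unique finite positive Borel measure $F$ on $\reals/2\pi\integers$ with $R_Y(k)=\int e^{-ik\lambda}\,\dint F(\lambda)$ for all $k$. Write its Lebesgue decomposition as
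\begin{align} \label{Decomposition}
\dint F=\Phi_Y(\lambda)\frac{\dint\lambda}{2\pi}+\dint F_{\mathrm s},
\end{align}
with $F_{\mathrm s}$ singular. For absolutely summable covariances, this $\Phi_Y$ agrees with \eqref{Def_PSD} almost everywhere. The following extension is proved in Appendix~D and is not needed for the preceding results.

\begin{theorem} \label{Theorem_General}
With $\Phi_Y$ defined by \eqref{Decomposition}, the bound \eqref{PSD_Bound} holds for every integer-valued stationary process of finite variance.
\end{theorem}

\section{Application to a Quantized Process} \label{SEC5}

Let $Y_n$ be the integer nearest to $W_n+\theta W_{n-1}$, where the $W_n$ are independent $\mathcal N(0,\sigma^2)$ variables. This is the quantized moving-average process of \cite[Sec.~5.1]{Tamir}. Its covariances vanish beyond lag $1$, so
\begin{align}
f_n(\lambda)=A+\Big(1-\frac1n\Big)B\cos\lambda,\qquad A=R_Y(0)+\frac1{12},\quad B=2R_Y(1).
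\end{align}
Since $f_n\ge\frac1{12}$ for all $n$, we have $|B|\le A-\frac1{12}$. Thus the condition $|B/A|\le1$, which is checked numerically in \cite{Tamir}, holds for all $\sigma$ and $\theta$. Proposition~\ref{Prop_Block} and the integral \eqref{Log_Integral} give
\begin{align}
\frac1nH(Y_1,\ldots,Y_n)\le\frac12\log\Big[\pi e\Big(A+\sqrt{A^2-(1-1/n)^2B^2}\Big)\Big]
\end{align}
for every $n\ge1$. At $n=1$ this is the scalar inequality of Djackov, Massey, and Willems. As $n\to\infty$ it decreases to Tamir's bound for this process.

\section*{Appendix A - Proofs of Proposition \ref{Prop_Block} and Theorem \ref{Theorem_PSD}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Index the coordinates of $\bY=(Y_1,\ldots,Y_n)\tp$, in order, by the $n$ points of the symmetric set $\mathcal T=\{-\frac{n-1}2,-\frac{n-1}2+1,\ldots,\frac{n-1}2\}$. For $\lambda\in\reals$, define $\bc_\lambda\in\reals^{\mathcal T}$ by
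\begin{align}
c_\lambda(t)=\frac{\cos(\lambda t)+\sin(\lambda t)}{\sqrt n}.
\end{align}
The addition formulas give
\begin{align}
n\,c_\lambda(s)\,c_\omega(t)=\cos(\lambda s-\omega t)+\sin(\lambda s+\omega t).
\end{align}
Under $(s,t)\mapsto(-s,-t)$ the sine changes sign, while $R_Y(s-t)$ does not change. Hence the sines cancel from both of the following sums:
\begin{align}
\label{Inner}
\bc_\lambda\tp\bc_\omega&=\frac1n\sum_{t\in\mathcal T}\cos\big((\lambda-\omega)t\big),\\
\label{Variance}
\Var[\bc_\lambda\tp\bY]&=\frac1n\sum_{s,t\in\mathcal T}R_Y(s-t)\cos\big(\lambda(s-t)\big)=f_n(\lambda)-\frac1{12}.
\end{align}
The last equality holds because $n-|k|$ pairs have $s-t=k$. In particular, $f_n\ge\frac1{12}$.

The geometric sum $\sum_{t\in\mathcal T}e^{2\pi i\ell t/n}$ vanishes for integers $0<|\ell|<n$. So, by \eqref{Inner}, the vectors $\bc_{\lambda+2\pi j/n}$, $j=1,\ldots,n$, form an orthonormal basis for every $\lambda$. Lemma~\ref{Lemma_Basis} and \eqref{Variance} yield
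\begin{align}
H(\bY)\le\frac12\sum_{j=1}^n\log\Big[2\pi e\,f_n\Big(\lambda+\frac{2\pi j}n\Big)\Big].
\end{align}
Average over $\lambda\in[0,2\pi]$. Since $f_n$ is $2\pi$-periodic, each of the $n$ summands has mean $\avg{\log(2\pi ef_n)}$. This proves Proposition~\ref{Prop_Block}.

If the covariances are absolutely summable, then dominated convergence gives
\begin{align}
\sup_\lambda\Big|f_n(\lambda)-\Phi_Y(\lambda)-\frac1{12}\Big|\le\sum_{k\in\integers}\min\Big\{1,\frac{|k|}n\Big\}|R_Y(k)|\longrightarrow0 .
\end{align}
The logarithm is Lipschitz on $[\frac1{12},\infty)$, so $\log f_n\to\log(\Phi_Y+\frac1{12})$ uniformly. Letting $n\to\infty$ in \eqref{Block_Bound} proves Theorem~\ref{Theorem_PSD}. \qed

\section*{Appendix B - Proof of Theorem \ref{Theorem_K}}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

For a positive trigonometric polynomial $w$, Jensen's inequality gives $\avg{\log(f_nw)}\le\log\avg{f_nw}$. Hence \eqref{Block_Bound} implies
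\begin{align} \label{Jensen}
\frac1nH(Y_1,\ldots,Y_n)\le\frac12\log\big(2\pi e\avg{f_nw}\big)-\frac12\avg{\log w}.
\end{align}
Take $w=\Psi_{\bbeta}$. For $n>k$, the orthogonality of the cosines gives
\begin{align}
\avg{f_n\Psi_{\bbeta}}=R_Y(0)+\frac1{12}+\sum_{m=1}^k\Big(1-\frac mn\Big)\beta_mR_Y(m).
\end{align}
This quantity is at least $\frac1{12}\avg{\Psi_{\bbeta}}=\frac1{12}$, and it tends to $\Sigma(\bbeta)$. Let $n\to\infty$ in \eqref{Jensen}. \qed

\section*{Appendix C - Proof of Theorem \ref{Theorem_One}}
\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}

We repeat a classical integral evaluation, which also appears in \cite{Tamir}. Write $s\in(-1,1)$ as $s=2a/(1+a^2)$ with $a\in(-1,1)$. Then $1+s\cos\lambda=|1+ae^{i\lambda}|^2/(1+a^2)$. The function $\log|1+ae^{i\lambda}|$ has mean zero, being the real part of the uniformly convergent series $-\sum_{m\ge1}(-a)^me^{im\lambda}/m$. Therefore
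\begin{align} \label{Log_Integral}
\avg{\log(1+s\cos\lambda)}=-\log(1+a^2)=\log\frac{1+\sqrt{1-s^2}}2 .
\end{align}
Substitute this into \eqref{K_Bound} with $k=1$ and $\beta_1=s$, and take the infimum over $s$. \qed

\section*{Appendix D - Proof of Theorem \ref{Theorem_General}}
\renewcommand{\theequation}{D.\arabic{equation}}
\setcounter{equation}{0}

We use the test-function argument known from the variational treatment of Szeg\H{o}'s integral; see \cite[Sec.~2.1]{Simon2}. Put $f=\Phi_Y+\frac1{12}$, taken to be a finite Borel function with $f\ge\frac1{12}$, and let $\dint\rho=f\,\frac{\dint\lambda}{2\pi}+\dint F_{\mathrm s}$. By \eqref{Def_fn}, $\avg{f_nw}\to\int w\,\dint\rho$ for $w=e^{-ik\lambda}$, and hence for every trigonometric polynomial $w$. If $w$ is positive, then \eqref{Jensen} gives
\begin{align} \label{Test}
\bar H(Y)\le\frac12\log\Big(2\pi e\int w\,\dint\rho\Big)-\frac12\avg{\log w}.
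\end{align}

This extends to every bounded Borel function $w\ge\delta$, where $\delta>0$. Indeed, approximate $w$ in $L^1(\rho)$ by continuous functions, replace each by its maximum with $\delta$, and approximate the result uniformly by a real trigonometric polynomial. We obtain trigonometric polynomials $w_r\ge\delta/2$ that converge to $w$ in $L^1(\rho)$. Both terms of \eqref{Test} then converge, since $\frac{\dint\lambda}{2\pi}\le12\,\dint\rho$ and the logarithm is Lipschitz on $[\delta/2,\infty)$.

Let $\mathcal E$ be a Borel set of Lebesgue measure zero that carries $F_{\mathrm s}$. Choose $w=\delta$ on $\mathcal E$ and $w=\delta+1/f$ elsewhere. Then $\delta\le w\le\delta+12$, and
\begin{align}
\int w\,\dint\rho=1+\delta\Big(R_Y(0)+\frac1{12}\Big),\qquad-\avg{\log w}\le\avg{\log f}.
\end{align}
Substituting into \eqref{Test} and letting $\delta\to0$ gives \eqref{PSD_Bound}. \qed

\begin{thebibliography}{99}

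\bibitem{Tamir}
R.~Tamir, ``Entropy rate bounds via second-order statistics,'' arXiv:2203.05237, March 2022.

\bibitem{Cover}
T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

\bibitem{Rioul}
O.~Rioul, ``Variations on a theme by Massey,'' arXiv:2102.04200, 2021.

\bibitem{Magland}
J.~Magland, ``Computing the entropy rate of a quantized stationary Gaussian process,'' arXiv:2609.18784, 2026.

\bibitem{Pearl}
J.~Pearl, ``On coding and filtering stationary signals by discrete Fourier transforms,'' \emph{IEEE Trans.\ Inf.\ Theory}, vol.~19, pp.~229--232, 1973.

\bibitem{ZhuWakin}
Z.~Zhu and M.~B.~Wakin, ``On the asymptotic equivalence of circulant and Toeplitz matrices,'' arXiv:1608.04820, 2016.

\bibitem{Berezin}
F.~A.~Berezin, ``Covariant and contravariant symbols of operators,'' \emph{Math.\ USSR-Izv.}, vol.~6, pp.~1117--1151, 1972.

\bibitem{Lieb}
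E.~H.~Lieb, ``The classical limit of quantum spin systems,'' \emph{Commun.\ Math.\ Phys.}, vol.~31, pp.~327--340, 1973.

\bibitem{Bracewell}
R.~N.~Bracewell, ``Discrete Hartley transform,'' \emph{J.\ Opt.\ Soc.\ Am.}, vol.~73, pp.~1832--1835, 1983.

\bibitem{Puschel}
M.~P\"uschel and J.~M.~F.~Moura, ``Algebraic signal processing theory,'' arXiv:cs/0612077, 2006.

\bibitem{BiniFavati}
D.~Bini and P.~Favati, ``On a matrix algebra related to the discrete Hartley transform,'' \emph{SIAM J.\ Matrix Anal.\ Appl.}, vol.~14, pp.~500--507, 1993.

\bibitem{Tamir2}
R.~Tamir, ``Entropy rate bounds of integer-valued processes via second-order statistics,'' 2023; abstract in the ETH Z\"urich Research Collection.

\bibitem{Simon1}
B.~Simon, ``The sharp form of the strong Szeg\H{o} theorem,'' arXiv:math/0402110, 2004.

\bibitem{Gray}
R.~M.~Gray, ``Toeplitz and circulant matrices: A review,'' \emph{Found.\ Trends Commun.\ Inf.\ Theory}, vol.~2, no.~3, pp.~155--239, 2006.

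\bibitem{Klich}
I.~Klich and R.~Rajagopal, ``An elementary approach to the Szeg\H{o} theorems,'' arXiv:2610.12724, 2026.

\bibitem{Simon2}
B.~Simon, ``Orthogonal polynomials on the unit circle: New results,'' arXiv:math/0405111, 2004.

\end{thebibliography}

\end{document}
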